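# TRUST THE RESIDUAL: A SIMULATION LEMMA FOR NOISY ACTORS IN GENERIC SMOOTH DETERMINISTIC SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline meta-reinforcement learning moves a frozen policy between tasks and compares the tasks by one-step prediction error. For deterministic simulators the usual guarantees break down: transition laws are singular, and Lipschitz bounds can grow exponentially with the horizon. We show that Gaussian action noise generically removes the exponential, even with a single actuator.

Consider actors with bounded mean actions that are Lipschitz in the current state and depend arbitrarily on noisy observations. Fix the noise level and the action bound. For an open dense set of $C^2$ simulators on an invariant ball, the squared Hellinger distance between the observation sequences of the simulator and of any other task on that ball is at most a constant times the expected sum of squared one-step residuals. The constant depends on the simulator and the actor parameters, but not on the horizon $H$. A dynamics shift of size $\delta$ therefore changes success, judged from observations or with a margin, by $O(\delta\sqrt H)$. The other task may be discontinuous or stochastic.

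For noise width $\sigma\to0$, the constant is $O(\sigma^{-2})$ exactly when the linearised simulator is uniformly stabilisable. For almost every polynomial simulator of sufficiently high degree, we also bound the error of warm-started, noise-injected rollouts of an arbitrary learned model by $H$ times a power of its validation error.

## 1 INTRODUCTION

A context-based agent meets a new task with a library of codes, each known to work on a training task. A natural rule trusts the code whose model best predicts the new transitions. This presumes that small one-step errors imply similar outcomes over a whole episode.

Anonymous (2027) shows how little supports that presumption in deterministic simulators. Its decomposition of the out-of-distribution gap handles dynamics shifts only if value functions are Lipschitz, which its benchmarks do not guarantee. Its bound for least-squares code selection also needs a coverage constant and independent transitions. Its Corollary 1 explains why the argument gives nothing for success rates.

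The obstacle is general. Two deterministic transitions that differ at all are at total variation one. Action noise does not repair this within a step, because a system with fewer actuators than state coordinates spreads the noise over a lower-dimensional set. Following the error through the closed loop instead multiplies it by a Lipschitz constant at every step.

We prove that a generic smooth simulator $f$, driven by a noisy actor, nevertheless satisfies

$$
\text{Hellinger}^2(\text{observations in the new task},\ \text{observations in } f)\ \le\ C\;\mathbb E_{\text{new task}}\sum_{t<H}|x_{t+1}-f(x_t,u_t)|^2,
$$

with $C$ independent of $H$. This is the inequality one would have if both tasks had full-rank Gaussian process noise. The reason is that a small change in the next few actions can absorb a state error, and the noise hides that change. The correction exists only in the proof. The actor is never modified and need not stabilise anything.

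Section 3 proves the inequality under a condition on the derivatives of $f$. Section 4 shows that the condition is generic and characterises the small-noise regime. Section 5 derives a success-rate bound for transfer, an empirical certificate for codes, and a guarantee for arbitrary learned models.

## 2 RELATED WORK

**Simulation lemmas.** The classical lemma compares kernels in total variation (Kearns & Singh, 2002). Wasserstein versions cover deterministic dynamics but pay for the expansion of the closed loop (Asadi et al., 2018). For example, the recent bound of Timor et al. (2026) assumes $\gamma L_f(1+L_\pi)<1$. Kakade et al. (2020) avoid this cost by assuming full-rank Gaussian process noise. Kumar et al. (2022) use sensor noise to certify arbitrary policies against perturbed observations. We know of no earlier horizon-free residual bound for generic underactuated deterministic dynamics.

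**Noise in imitation learning.** Errors can compound exponentially even in stable systems (Simchowitz et al., 2025). Block et al. (2023) and Zhang et al. (2025) obtain positive results from added noise together with stabilising controllers or experts. Our Theorem 4 uses noise at rollout time, as Block et al. do, but needs no stabilising controller.

**Degenerate noise.** The regularised correction in (2) is due to Hairer & Mattingly (2006). Kuksin et al. (2020) use such corrections as changes of noise variables to prove mixing. Altschuler & Chewi (2024) turn local errors into divergence bounds through an auxiliary process. We add feedback through arbitrary functions of the observations, an arbitrary second process, and a quadratic bound for the whole episode. Generic accessibility goes back to Lobry (1972) in continuous time, and our dimension count is in the style of Sontag (2002). The smoothing argument for Theorem 4 follows an idea of Debussche & Romito (2014).

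## 3 ANATOMY OF A DYNAMICS SHIFT

We first fix the model, then state the condition and the theorem.

**Simulators.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $m\ge1$. A *simulator* is a $C^2$ map $\bar f:B\times[-1,1]^m\to B$. It is *polynomial* if $\bar f$ is. Actions are squashed, so we write $f(x,u)=\bar f(x,\tanh u)$ for $u\in\mathbb R^m$. Let $M\ge1$ bound the first two derivatives of $f$.

**Actors.** Fix $\sigma\in(0,1]$, $A>0$ and $L\ge0$. Observations and actions are

$$
y_t=x_t+\sigma\xi_t,\qquad u_t=a_t(x_t,y_{0:t})+\sigma\zeta_t,
$$

where all $\xi_t,\zeta_t$ are independent standard Gaussian vectors. An *actor* is a sequence of measurable maps $a_t$ with values in $[-A,A]^m$ that are $L$-Lipschitz in $x_t$. One example is a Lipschitz network with Gaussian exploration that ignores $y$. Another is an arbitrary discontinuous agent with memory that sees only $y$.

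**Targets.** A *target* is any measurable causal rule $x_t=g_t(\omega,y_{0:t-1},u_{0:t-1})\in B$, where the seed $\omega$ is independent of the noise. This includes every Markov kernel on $B$. We compare it with $f$, run under the same actor from a state $\tilde x_0(\omega)\in B$. The *residual* is

$$
R=\mathbb E_*\Big[|x_0-\tilde x_0|^2+\sum_{t<H}|x_{t+1}-f(x_t,u_t)|^2\Big], \tag{1}
$$

where $\mathbb E_*$ is over episodes of the target. With a shared reset, the first term is zero.

**Scores.** Let $P_*$ and $P_f$ be the two laws of $y_{0:H}$, and write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. An *$\ell$-score* is a measurable $G(x_{0:H},y_{0:H})\in[0,1]$ that is $\ell$-Lipschitz in the concatenated vector $x_{0:H}$. Any success event judged from observations is a $0$-score. For a set $\mathcal G$ of successful state paths, $(1-\operatorname{dist}(x_{0:H},\mathcal G)/r)_+$ is a $(1/r)$-score, which measures success with margin $r$.

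**The condition.** Let $F_j(x,u)$ be the state after $j$ steps of $f$ from $x$ under $u=(u_0,\dots,u_{k-1})$. Put $\Phi=\partial_xF_k$ and $J=\partial_uF_k$. For $\lambda\in(0,1]$ define

$$
K=J^\top(JJ^\top+\lambda I)^{-1}\Phi,\qquad \Gamma=\Phi-JK=\lambda(JJ^\top+\lambda I)^{-1}\Phi. \tag{2}
$$

The correction $w=-Ke$ minimises $|\Phi e+Jw|^2+\lambda|w|^2$. Thus $\Gamma e$ is what remains of a state error $e$ after it.

Call a random sequence *dithered* if $u_j=b_j+\sigma\zeta_j$, where $b_j\in[-A,A]^m$ is chosen before $\zeta_j$ is drawn. The simulator satisfies **condition (S)** if, for some $k$ and $\lambda$,

$$
\sup_{x\in B}\ \sup_{u\text{ dithered}}\ \mathbb E\,\|\Gamma(x,u)\|^2<\tfrac14 .
$$

This involves only $f$, $\sigma$ and $A$.

**Theorem 1 (Least-squares simulation lemma).** *Suppose $f$ satisfies (S). There is $c=c(d,m,k,M)$ such that, with*

$$
\kappa(\ell)=\frac c{\lambda^2}\Big(\frac{1+L}\sigma+\ell\Big),
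$$

*every horizon, actor, target and $\ell$-score satisfy*

$$
h(P_*,P_f)\le\kappa(0)\sqrt R,\qquad |\mathbb E_*G-\mathbb E_fG|\le\kappa(\ell)\sqrt R .
$$

**Proof idea.** A copy of $f$ shadows the target in blocks of $k$ steps, using (2) to remove the error it inherited. The correction depends on later noise in the block, so we treat it as a change of variables. Holding the observations fixed means that the actor is never differentiated in $y$. New residuals are corrected only in the next block, so the target is never differentiated either. The cost is quadratic in the inherited error, and (S) makes these errors summable (Appendix A).

## 4 DIAGNOSIS: WHICH SIMULATORS TRANSFER

**Fixed noise.** Call $f$ *accessible in $k$ steps* if, for every $x\in B$, the matrix $J(x,u)$ has rank $d$ for almost every $u$. Degenerate action sequences are allowed.

**Theorem 2 (The condition is generic).** *Let $d,m\ge1$.*

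*(a) If $f$ is accessible in $k$ steps, it satisfies (S) for every $\sigma$ and $A$. If it is also polynomial, one can take $\lambda=c\sigma^q$, where $c,q>0$ depend only on $f,k,A$.*

*(b) For $N\ge2d(d+1)$, Lebesgue-almost every polynomial simulator of degree at most $N$ is accessible in $d$ steps.*

*(c) For fixed $\sigma$ and $A$, the simulators satisfying (S) form an open dense subset of $C^2(B\times[-1,1]^m,\operatorname{int}B)$.*

Part (a) allows very little noise. For an accessible polynomial simulator, noise that is polynomially small in $H$ still tolerates a polynomially small shift.

**Vanishing noise.** With process noise of width $\sigma$, the constant in front of $R$ would be of order $\sigma^{-2}$. The next result says exactly when a deterministic simulator matches this.

**Theorem 3 (Characterisation).** *For a simulator $f$ and $A>0$, the following are equivalent.*

*(i) There are $C,\sigma_0>0$ such that $h^2(P_*,P_f)\le C(1+L)^2R/\sigma^2$ for all $\sigma\le\sigma_0$, all $L$, and all horizons, actors and targets.*

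*(ii) There is $C'\ge1$ with the following property. Along every finite trajectory of $f$ with actions $u_t\in[-A,A]^m$, and for every $z_0\in\mathbb R^d$, the system $z_{t+1}=\partial_xf\,z_t+\partial_uf\,w_t$ admits controls with $\sum_t|z_t|^2+\sum_t|w_t|^2\le C'|z_0|^2$.*

Condition (ii) is uniform stabilisability in the finite-cost sense of linear-quadratic control.

**What cannot be removed.** Three scalar examples delimit Theorem 1.

**Proposition 1.** *Let $d=m=1$, $x_0=0$ and $H\ge2$. Let the target be $f+\delta$, with $0<\delta\le\frac12$.*

*(a) Noise is needed. For $\bar f(x,v)=v/2$ and the noiseless actor $u=4x$, the shift $\delta=(2/3)^H$ changes a $4$-score from $0$ to $1$.*

*(b) Some simulators must be excluded. For $\bar f(x,v)=\frac12\tanh 4x$, the same happens under every noisy actor.*

*(c) The rate is sharp. For $\bar f(x,v)=v/2$ and $a_t=0$, we have $\mathrm{TV}(P_*,P_f)\ge\frac12$ whenever $H\delta^2\ge20\sigma^2$.*

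Appendix B contains the proofs.

## 5 TRUSTING CODES AND MODELS

**The out-of-distribution gap.** Fix an $\ell$-score. Let $V_f(\pi)$ be its mean under actor $\pi$, and let $V_f^\star$ be the supremum over actors with parameters $(\sigma,A,L)$. Define $V_*$ and $V_*^\star$ likewise for the target.

**Corollary 1.** *Suppose the training task $f$ satisfies (S). Let the target have the same reset and measurable dynamics $f_*$ with $\sup|f_*-f|\le\delta$. Then every actor satisfies*

$$
V_*^\star-V_*(\pi)\ \le\ V_f^\star-V_f(\pi)+2\kappa(\ell)\,\delta\sqrt H .
$$

Indeed, $R\le H\delta^2$ for every actor, so Theorem 1 bounds the change in both $V(\pi)$ and $V^\star$. For noisy actors, this controls the extrapolation term of Anonymous (2027), including success rates, without an assumption on value functions.

**A certificate from residuals.** The smooth object can also be a decoder, while the real task has contacts or noise.

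**Corollary 2.** *Let $\pi_1,\dots,\pi_n$ be actors with fixed models $f_1,\dots,f_n$. Suppose each model satisfies (S), with constant $\kappa_i$, and uses the target's reset law. Run each actor for $N$ independent episodes in the target. Let $\tau_i$ be the largest value of $\sum_t|x_{t+1}-f_i(x_t,u_t)|^2$ among the episodes of $\pi_i$. With probability at least $1-\rho$, simultaneously for all $i$ and all $\ell$-scores,*

$$
|V_*(\pi_i)-V_{f_i}(\pi_i)|\le\kappa_i(\ell)\sqrt{\tau_i}+\frac{\ln(n/\rho)}N .
$$

The certificate needs no success signal, no coverage constant and no independence within episodes. It does require each code to be scored on its own rollouts.

**Arbitrary learned models.** We may have no control over a learned model. The next theorem therefore puts the assumptions on the true system alone.

**Theorem 4 (Validation error controls noisy rollouts).** *Let $f$ be a polynomial simulator that is accessible in $k$ steps, and fix $\sigma,A,L$. There are $c,\alpha>0$ such that the following holds for every $H\ge k$, every actor and reset, and every measurable $\hat f:B\times\mathbb R^m\to\mathbb R^d$. Put*

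$$
\varepsilon=\frac1H\sum_{t<H}\mathbb E_f\,|\hat f(x_t,u_t)-f(x_t,u_t)| .
$$

*For $s\in(0,1]$, let $\hat P_s$ be the observation law when the first $k$ steps follow $f$ and later steps follow $x_{t+1}=\operatorname{proj}_B(\hat f(x_t,u_t)+s\nu_t)$, with independent standard Gaussian $\nu_t$. Then*

$$
\mathrm{TV}(\hat P_s,P_f)\le H(\varepsilon/s+cs^\alpha).
$$

For $0<\varepsilon\le1$, the choice $s=\sqrt\varepsilon$ gives $H$ times a power of $\varepsilon$.

The rollout noise cannot be dropped. Take $\bar f=v/2$, $x_0=0$ and the grid $\Lambda=\delta(\mathbb Z+\frac12)$ for small $\delta$. Let $\hat f$ return $1$ when $x\in\Lambda\cup\{1\}$, and otherwise round $f$ to $\Lambda$. Then $\varepsilon\le\delta/2$, yet noiseless model rollouts reach $1$ in two steps and stay there.

## 6 LIMITATIONS AND CONCLUSION

The constants are independent of the horizon, but we give no polynomial bound in the state dimension, and they can be large near degenerate simulators. One of the two compared systems must be smooth on an invariant ball. Physical models with conservation laws or unactuated parts can be exceptional, so genericity does not replace checking (S). Deterministic actors, which Anonymous (2027) uses in its main experiments, are ruled out by Proposition 1(a). We report no experiments.

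Within these limits, exponential compounding of model error is the exception. Once the actor is noisy, the least-squares residual of a generic simulator bounds a statistical distance between whole episodes.

## A PROOFS FOR SECTION 3

### A.1 Conventions

In this appendix, constants $c,c_1,c_2$ depend only on $d,m,k,M$, and $c$ may change between lines. The first two derivatives of $F_0,\dots,F_k$ are bounded by $c$. Differentiating (2) gives $\|K\|\le c/\lambda$ and $\|\partial_uK\|\le c/\lambda^2$.

We use the standard inequalities $h^2\le\mathrm{TV}\le\sqrt2h$ and $2h^2\le\mathrm{KL}$. The Donsker–Varadhan inequality, applied to $\ln(p/\tilde p)$, gives

$$
\mathrm{KL}(q\|\tilde p)=\mathrm{KL}(q\|p)+\mathbb E_q\ln\frac p{\tilde p}\le2\,\mathrm{KL}(q\|p)+\ln\mathbb E_p\frac p{\tilde p}. \tag{3}
$$

### A.2 Changing variables in one block

Fix the observations before a block and index time from its start. Let $\varphi$ denote the $N(0,\sigma^2I)$ density. Under $f$ started at $x$, the block's observations and actions have density

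$$
p_x(y,u)=\prod_{j<k}\varphi\big(y_j-F_j(x,u)\big)\,\varphi\big(u_j-a_j(F_j(x,u),y_{0:j})\big).
$$

**Lemma 1.** *There is $c_1$ with the following property. Let $x,\tilde x\in B$, and let $T:\mathbb R^{mk}\to\mathbb R^{mk}$ be $C^1$. Suppose that $|\tilde x-x|$, $\sup|T(u)-u|$ and $\sup\|DT-I\|$ are at most $\theta$, and that $s:=c_1(1+L)\theta/\sigma\le1$. Then $T$ is a diffeomorphism,*

$$
\tilde p(y,u)=p_{\tilde x}(y,T(u))\det DT(u)
$$

*is a probability density, and $\mathbb E_{p_x}[p_x/\tilde p]\le1+cs^2$. In particular, $\mathrm{TV}(p_x,\tilde p)\le cs$.*

*Proof.* Take $c_1\ge2$, so that $\theta\le\frac12$. Then $T$ is the identity plus a contraction. It is therefore a diffeomorphism, with $|\ln\det DT|\le2mk\theta$. Changing variables shows that $\tilde p$ integrates to one.

Let $g$ be the vector of all arguments of $\varphi$ in $p_x(y,u)$, divided by $\sigma$. Under $p_x$ it is standard Gaussian in dimension $k(d+m)$. Let $\tilde g$ be the corresponding vector in $p_{\tilde x}(y,T(u))$. Both use the same $y$, so $|\tilde g-g|\le c(1+L)\theta/\sigma$. For $c_1$ large enough,

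$$
Z:=\ln\frac{p_x}{\tilde p}=\frac{|\tilde g|^2-|g|^2}2-\ln\det DT
\qquad\text{satisfies}\qquad |Z|\le s(1+|g|).
$$

Since $\mathbb E_{p_x}e^{-Z}=1$, the first-order term cancels:

$$
\mathbb E_{p_x}e^Z-1=\mathbb E_{p_x}\big[e^Z+e^{-Z}-2\big]\le\mathbb E_{p_x}\big[Z^2e^{|Z|}\big]\le s^2\,\mathbb E\big[(1+|g|)^2e^{1+|g|}\big].
$$

The left side is a $\chi^2$-divergence, which dominates $\mathrm{TV}^2$. □

### A.3 Proof of Theorem 1

By joint convexity of $h^2$ and Jensen's inequality, we may fix $\omega$. The target's states are then functions of the record $(y,u)$. Extend the episode to a whole number of blocks covering times $0,\dots,H$, letting the target follow $f$ and the actor output zero from time $H$ on. This does not change $R$.

Let $Q$ be the law of the target's record, and let $q_n$ be the conditional density of block $n$ given the past. Let $r_n^2$ be the sum of squared one-step residuals in that block.

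**The shadow.** We define states $\tilde x_t$ as functions of the record, starting from $\tilde x_0$. Put

$$
e_n=\tilde x_{nk}-x_{nk},\qquad \eta=\frac{\lambda^2\sigma}{c_2(1+L)},
$$

with $c_2$ large. Block $n$ is *active* if $|e_0|,\dots,|e_n|\le\eta$. This event is determined before the block begins. Set

$$
T_n(u)=u-K(x_{nk},u)\,e_n
$$

in an active block, and $T_n(u)=u$ otherwise. If $u$ denotes the actions of block $n$, set $\tilde x_{nk+j}=F_j(\tilde x_{nk},T_n(u))$ for $j\le k$.

In an active block, Lemma 1 applies with $\theta=c|e_n|/\lambda^2$ and $s\le|e_n|/\eta$. Let $\tilde P$ be the law on records with conditional block densities

$$
\tilde p_n(y,u)=p_{\tilde x_{nk}}(y,T_n(u))\det DT_n(u).
$$

Under $\tilde P$, the pair $(y,T_n(u))$ has conditional density $p_{\tilde x_{nk}}$. Hence $(\tilde x_t,y_t)_t$ is exactly an episode of $f$ under $\tilde P$.

**The errors are summable.** Within block $n$, let $\bar x_j=F_j(x_{nk},u)$ be the path the target would follow without residuals. Since $f$ is $M$-Lipschitz,

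$$
|\bar x_j-x_{nk+j}|\le c\,r_n\qquad(j\le k). \tag{4}
$$

In an active block, Taylor's theorem on the convex set $B\times\mathbb R^{mk}$ gives

$$
\big|\tilde x_{(n+1)k}-\bar x_k-\Gamma(x_{nk},u)e_n\big|\le c|e_n|^2/\lambda^2\le|e_n|/6 .
$$

Under $q_n$ the actions are dithered, whatever the target does. By (S), (4) and the triangle inequality in $L^2$,

$$
\mathbb E_{q_n}|e_{n+1}|^2\le2\Big(\frac12+\frac16\Big)^2|e_n|^2+c\,\mathbb E_{q_n}r_n^2=\frac89|e_n|^2+c\,\mathbb E_{q_n}r_n^2 .
$$

Let $S_n=\mathbb E_Q\big[|e_n|^2\,\mathbf 1\{\text{all blocks before }n\text{ are active}\}\big]$. Then $S_{n+1}\le\frac89S_n+c\,\mathbb E_Qr_n^2$. The first inactive block has $|e_n|>\eta$. Therefore

$$
\sum_nS_n\le cR,\qquad Q(\text{some block is inactive})\le cR/\eta^2. \tag{5}
$$

**The cost of the shadow.** The chain rule for Gaussian conditionals and (4) give

$$
\mathrm{KL}(q_n\|p_{x_{nk}})\le\frac{1+L^2}{2\sigma^2}\sum_{j<k}\mathbb E_{q_n}|\bar x_j-x_{nk+j}|^2\le\frac c{\eta^2}\,\mathbb E_{q_n}r_n^2 .
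$$

By (3) and Lemma 1, every active block satisfies

$$
\mathrm{KL}(q_n\|\tilde p_n)\le\frac c{\eta^2}\big(\mathbb E_{q_n}r_n^2+|e_n|^2\big).
$$

Let $\bar Q$ use $q_n$ in active blocks and $\tilde p_n$ in inactive ones. It agrees with $Q$ until the first inactive block. So (5) gives $\mathrm{TV}(Q,\bar Q)\le cR/\eta^2$, and the chain rule gives $\mathrm{KL}(\bar Q\|\tilde P)\le cR/\eta^2$. Hence

$$
h^2(Q,\tilde P)\le2\,\mathrm{TV}(Q,\bar Q)+\mathrm{KL}(\bar Q\|\tilde P)\le cR/\eta^2. \tag{6}
$$

Passing to the $y$-marginals proves the first claim.

**Scores.** In an active block, $|\tilde x_{nk+j}-x_{nk+j}|\le c|e_n|/\lambda+cr_n$. A probability is at most its square root, so (5) and Cauchy–Schwarz give

$$
\mathbb E_Q|G(x,y)-G(\tilde x,y)|\le c\sqrt R/\eta+c\ell\sqrt R/\lambda .
$$

By (6), $\mathbb E_QG(\tilde x,y)$ is within $c\sqrt R/\eta$ of $\mathbb E_{\tilde P}G(\tilde x,y)=\mathbb E_fG$. This proves the second claim. □

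## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 2

**Part (a).** Write $v=\tanh u$. As a function of $(x,v)$, the matrix $J$ extends continuously to $B\times[-1,1]^{mk}$, and it is polynomial if $\bar f$ is. Let $\gamma(x,v)$ be the least eigenvalue of $JJ^\top$. By (2),

$$
\|\Gamma\|^2\le M^{2k}\frac\lambda{\lambda+\gamma}.
$$

For a dithered sequence, each coordinate of $v$ has conditional density at most $\sigma^{-1}e^{-(u-b)^2/2}\cosh^2u\le e^{2A+2}/\sigma$. Iterated conditioning gives

$$
\mathbb E\frac\lambda{\lambda+\gamma}\le\Big(\frac{e^{2A+2}}\sigma\Big)^{mk}I_\lambda(x),\qquad I_\lambda(x):=\int\frac\lambda{\lambda+\gamma(x,v)}\,dv. \tag{7}
$$

The functions $I_\lambda$ are continuous. By accessibility, they decrease to zero as $\lambda\downarrow0$. Dini's theorem makes the convergence uniform on $B$, which proves (S).

Now let $f$ be polynomial, and allow constants to depend on $f$ and $k$. The polynomial $\Delta=\det JJ^\top$ has degree at most some $D\ge1$ in $v$. Compactness gives $\min_x\max_v\Delta(x,v)>0$.

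The inequality of Brudnyi & Ganzburg (1973) states that

$$
\sup_W|p|\le(4n|W|/|E|)^D\sup_E|p|
$$

for a polynomial $p$ of degree at most $D$, a convex body $W\subset\mathbb R^n$, and $E\subset W$ of positive measure. Since $\Delta\le c\gamma$, it yields $|\{v:\gamma\le t\}|\le ct^{1/D}$, uniformly in $x$. Splitting the integral at $\gamma=\sqrt\lambda$ gives

$$
\sup_xI_\lambda(x)\le c\lambda^\beta,\qquad\beta=1/(2D). \tag{8}
$$

A small multiple of $\sigma^{mk/\beta}$ is therefore a valid $\lambda$.

**Part (b).** Choose distinct numbers $t_{ij}\in(-1,1)$ for $0\le i\le d$ and $0\le j<d$. Hermite interpolation gives polynomials $\chi_{ij},\psi_{ij}$ of degree less than $2d(d+1)$ with $\chi_{ij}(t_{ij})=\psi_{ij}'(t_{ij})=1$, and with all other values and first derivatives at the nodes equal to zero.

Given any polynomial map $\bar f$ of degree at most $N$, consider

$$
\bar f_\vartheta(x,v)=\bar f(x,v)+\sum_{i,j}\big(\chi_{ij}(v^1)\,W_{ij}x+\psi_{ij}(v^1)\,b_{ij}\big).
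$$

Here $v^1$ is the first action coordinate, $W_{ij}\in\mathbb R^{d\times d}$ and $b_{ij}\in\mathbb R^d$. Write $\vartheta_i=(W_{ij},b_{ij})_j$ and $\vartheta=(\vartheta_0,\dots,\vartheta_d)\in\mathbb R^p$. The degree is still at most $N$.

Run $\bar f_\vartheta$ from $x\in\mathbb R^d$ under the actions $(t_{ij},0,\dots,0)$, $j<d$. Let $\Delta_i$ be the determinant of the derivative of the final state with respect to the first coordinates of these $d$ actions. By the interpolation conditions, $\Delta_i$ is a polynomial in $(x,\vartheta_i)$ alone.

For each fixed $x$, it is not identically zero. To see this, choose $W_{ij}$ and $b_{ij}$ successively so that step $j$ has state derivative $I$ and first-action derivative equal to the $(j+1)$-st basis vector. Then $\Delta_i=1$.

Let $\mathcal Z=\{(x,\vartheta):\Delta_0=\dots=\Delta_d=0\}$. Its fibre over each $x$ is a product of $d+1$ proper algebraic sets, so it has dimension at most $p-d-1$. The dimension of a semialgebraic set is at most that of the base plus the largest fibre dimension, and projections do not increase dimension (van den Dries, 1998, Chapter 4). Thus $\dim\mathcal Z\le p-1$, and its projection to $\mathbb R^p$ is null.

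For $\vartheta$ outside this projection, every $x$ has an action sequence at which $J$ has full rank. Then $\det JJ^\top$ is a nonzero polynomial in $v$, so it is nonzero almost everywhere. This holds for every starting map $\bar f$. Fubini's theorem and translation invariance show that the exceptional coefficient vectors form a null set.

**Part (c).** Polynomials are dense in $C^2(B\times[-1,1]^m,\mathbb R^d)$, and having range in $\operatorname{int}B$ is an open condition. Density follows from (a) and (b). For fixed $k$ and $\lambda$, the function $\Gamma$ depends continuously on $\bar f$ in the supremum norm. The inequality in (S) is strict, so (S) is open. □

### B.2 Proof of Theorem 3

**(i) implies (ii).** Fix a trajectory $\bar x_{0:H}$ from an interior point $x$, and let the actor output its actions in open loop, so that $L=0$. Stack the solution of the linearised system as $z_{0:H}=\mathbf Az_0+\mathbf Bw$.

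Let the target be $f$ started at $x+\sigma z_0$, and compare it with $f$ started at $x$. Then $R=\sigma^2|z_0|^2$. As $\sigma\to0$, the laws of $(y_{0:H}-\bar x_{0:H})/\sigma$ converge weakly to Gaussians with covariance $I+\mathbf B\mathbf B^\top$ and means $\mathbf Az_0$ and $0$.

Hellinger distance is lower semicontinuous under weak convergence. So (i) gives $1-e^{-q(z_0)/8}\le C|z_0|^2$, where

$$
q(z_0)=(\mathbf Az_0)^\top(I+\mathbf B\mathbf B^\top)^{-1}\mathbf Az_0=\min_w\big(|\mathbf Az_0+\mathbf Bw|^2+|w|^2\big).
$$

Scaling $z_0$ to zero yields $q(z_0)\le8C|z_0|^2$. For fixed $H$, the form $q$ is continuous in $x$, so the bound extends to boundary points.

**(ii) implies (i).** Take $k=\lceil16C'^2\rceil$ and $\lambda=1/(32C'^2)$. Fix $x\in B$, actions $b\in[-A,A]^{mk}$ and a unit vector $z_0$.

Under the controls from (ii), some $t\in\{1,\dots,k\}$ has $|z_t|^2\le C'/k$. Apply (ii) again from time $t$. The combined controls satisfy $|z_k|^2\le C'^2/k$ and $|w|^2\le2C'^2$. The minimising property of (2) gives

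$$
|\Gamma(x,b)z_0|^2\le|z_k|^2+\lambda|w|^2\le\tfrac18 .
$$

The function $\Gamma$ is bounded and Lipschitz in the actions. Hence every dithered sequence has $\mathbb E\|\Gamma\|^2\le\frac18+O(\sigma)$, uniformly in $x$. So (S) holds for all small $\sigma$ with the same $k$ and $\lambda$, and Theorem 1 gives (i). □

### B.3 Proof of Proposition 1

In (a) and (b), the closed loop is $x\mapsto\frac12\tanh4x$, which fixes $0$. By concavity and $\tanh1>\frac34$, this map is at least $\min(\frac32x,\frac14)$ for $x\ge0$. The target has $x_1=\delta$, so $x_H\ge\min\big((\frac32)^{H-1}\delta,\frac14\big)=\frac14$. Use the score $\min(1,4|x_H|)$.

In (c), the observations $y_1,\dots,y_H$ are independent, with variance at most $5\sigma^2/4$ and mean $0$ or $\delta$. By Chebyshev's inequality, thresholding their average at $\delta/2$ errs with probability at most $5\sigma^2/(H\delta^2)\le\frac14$ under each law. □

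## C PROOFS FOR SECTION 5

### C.1 Proof of Corollary 2

Fix $i$, and let $X$ be the sum of squared residuals in one episode. For $\tau\ge0$, modify the target so that it switches permanently to $f_i$ at the first step that would take this sum above $\tau$. The modification is a valid target with $R\le\tau$. It agrees with the original unless $X>\tau$. By Theorem 1, for every $\tau$ and every $\ell$-score,

$$
|V_*(\pi_i)-V_{f_i}(\pi_i)|\le\kappa_i(\ell)\sqrt\tau+\Pr(X>\tau).
$$

Put $p=\ln(n/\rho)/N$. We may assume $p<1$. Let $\tau^*$ be the least $\tau\ge0$ with $\Pr(X>\tau)\le p$. Then $\Pr(X<\tau^*)\le1-p$, so $\Pr(\tau_i<\tau^*)\le(1-p)^N\le\rho/n$. A union bound over $i$ completes the proof. □

### C.2 Proof of Theorem 4

Constants may now depend on $f,k,\sigma,A,L$. Fix $t\ge k$. In an episode of $f$, put $Y=y_{0:t}$ and $X=x_{t+1}$. Let $\mu_r$ be the law of $(Y,X+r\nu)$, where $\nu$ is an independent standard Gaussian.

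**Lemma 2.** *With $\alpha=\beta/4$ and $\beta$ from (8), we have $\mathrm{TV}(\mu_s,\mu_0)\le cs^\alpha$ for all $s\le1$, uniformly in $t$, the actor and the reset.*

*Proof.* Condition on the history before the last $k$ steps, and let $x$ be the state at their start. Then $X=F_k(x,u)$. For $w\in\mathbb R^d$ and $\lambda\in(0,1]$, put

$$
T(u)=u+J^\top(JJ^\top+\lambda I)^{-1}w.
$$

Taylor's theorem gives

$$
|F_k(x,T(u))-X-w|\le\frac\lambda{\lambda+\gamma}|w|+\frac{c|w|^2}{\lambda^2}.
$$

Let $\Psi(Y,\cdot)\in[0,1]$ be $\ell$-Lipschitz. If $|w|/\lambda^2$ is small, Lemma 1 applies with $\tilde x=x$. It gives $\mathrm{TV}(p_x,\tilde p)\le c|w|/\lambda^2$, while changing variables gives $\mathbb E_{\tilde p}\Psi(Y,F_k(x,T(u)))=\mathbb E_{p_x}\Psi(Y,X)$. Using (7) and (8), and removing the conditioning, we obtain

$$
|\mathbb E\Psi(Y,X+w)-\mathbb E\Psi(Y,X)|\le\frac{c|w|}{\lambda^2}+c\ell\Big(\lambda^\beta|w|+\frac{|w|^2}{\lambda^2}\Big). \tag{9}
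$$

If $|w|/\lambda^2$ is not small, (9) holds trivially after enlarging $c$.

For any measurable $\Psi_0\in[0,1]$, the function $\Psi(Y,x)=\mathbb E_\nu\Psi_0(Y,x+r\nu)$ is $(1/r)$-Lipschitz in $x$. Apply (9) to it with $\lambda=r^{1/4}$, and average over $w\sim N(0,3r^2I)$. For $r\le1$ this gives

$$
\mathrm{TV}(\mu_{2r},\mu_r)\le c(r/\lambda^2+\lambda^\beta)\le cr^\alpha .
$$

The sequence $\mu_s,\mu_{s/2},\dots$ is thus Cauchy in total variation, and its weak limit is $\mu_0$. Summing the geometric series proves the lemma. □

**Completing the proof.** For $k\le t\le H$, let $P^{(t)}$ be the observation law when steps before $t$ follow $f$ and the remaining steps follow the noisy model. Then $P^{(k)}=\hat P_s$ and $P^{(H)}=P_f$.

The processes defining $P^{(t)}$ and $P^{(t+1)}$ differ only at step $t$. Before it, both follow $f$. After it, both apply the same kernel to $(y_{0:t},x_{t+1})$.

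At step $t$, replacing $\hat f+s\nu_t$ by $f+s\nu_t$ costs at most $\mathbb E_f|\hat f(x_t,u_t)-f(x_t,u_t)|/s$ in total variation. Removing $s\nu_t$ costs at most $cs^\alpha$ by Lemma 2. Projection onto $B$ fixes the values of $f$ and cannot increase total variation. Summing over $t$ gives $H(\varepsilon/s+cs^\alpha)$. □
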